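\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\DR}{D_{\lambda,R}}
\newcommand{\WR}{W_{\lambda,R}}
\newcommand{\mA}{\mathbf A}
\newcommand{\mC}{\mathbf C}
\newcommand{\mI}{\mathbf I}
\newcommand{\mJ}{\mathbf J}
\newcommand{\mM}{\mathbf M}
\newcommand{\mP}{\mathbf P}
\newcommand{\vb}{\mathbf b}
\newcommand{\vg}{\mathbf g}
\newcommand{\vh}{\mathbf h}
\newcommand{\vr}{\mathbf r}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
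\newcommand{\vo}{\mathbf 0}

\begin{document}

\title[A short convergence proof for divide-and-conquer]{A short proof of exponential convergence of the divide-and-conquer algorithm for constrained convex optimization on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Emirov, Song and Sun that their divide-and-conquer (DAC) algorithm for linearly constrained convex optimization on a network converges exponentially in every $\ell^p$, $1\le p\le\infty$, with their explicit rate. One weighted energy estimate replaces the analysis of inverse Karush--Kuhn--Tucker matrices. The same estimate gives a second rate, whose exponent is governed by the product of the condition numbers of the objective and of the constraints.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the convex optimization problem
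\begin{equation}\label{problem}
\vx^*=\arg\min_{\vx\in\bR^V}F(\vx)\quad\text{subject to}\quad \mA\vx=\vb
\end{equation}
on a graph $\cG=(V,E)$, in which the objective $F$ and the matrix $\mA$ couple only nearby vertices. The divide-and-conquer (DAC) algorithm of Emirov, Song and Sun \cite{ESS25} solves \eqref{problem} on overlapping regions, with the variables outside each region frozen, and keeps the central part of every local solution. Their main result \cite[Theorem 3.1]{ESS25} says that the iterates converge to $\vx^*$ at an explicit exponential rate once the overlap is large enough. Our purpose is to prove this result more simply.

The proof in \cite{ESS25} goes through the inverses of the local Karush--Kuhn--Tucker (KKT) matrices. It derives off-diagonal decay for inverses of banded matrices from a Neumann series, bounds the KKT inverses by a Schur complement factorization, embeds the KKT matrices in block matrices indexed by $V$, and assembles an error propagation matrix. For the last summation it refers to the unconstrained case \cite{ESS21}. The closest other results that we know are those of Shin, Anitescu and Zavala on overlapping Schwarz methods \cite{SAZ20} and on decay of sensitivity \cite{SAZ21}. They also rest on the decay of inverse matrices, in the tradition of Demko, Moss and Smith \cite{DMS84}.

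The proof below inverts no matrix. It works directly with the error vector, in three steps:
\begin{enumerate}
\item \emph{Weighting}: The error of a local solution is multiplied by a weight that decays exponentially away from one vertex. This weight almost commutes with banded matrices.
\item \emph{Energy estimate}: One inner product shows that the weighted error inside the region is controlled by the weighted error outside it.
\item \emph{Summation}: The resulting pointwise bound is summed over the graph.
\end{enumerate}

The tools are classical. Conjugation by an exponential weight is due to Combes and Thomas \cite{CT73}, and it has been applied to optimality systems in optimal control in \cite{GSS20,GSW25}. Bounding the primal variable by coercivity and the multiplier by an inf-sup condition is the standard argument for saddle point problems \cite{Brezzi74}. Our contribution is to combine the two in a single estimate for the DAC iteration, with constants good enough to give the rate stated in \cite{ESS25}. The inexact and log-barrier variants of the algorithm in \cite{ESS25} are not discussed here.

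The rest of the paper has three parts. Section \ref{setting.section} lists the assumptions. Section \ref{dac.section} recalls the algorithm and states the convergence theorem (Theorem \ref{main.thm}) and the pointwise estimate behind it (Theorem \ref{pointwise.thm}). Section \ref{proofs.section} gives the proofs.

\section{Problem setting}\label{setting.section}

We work in the setting of \cite{ESS25}. Vectors carry the norms $\|\cdot\|_p$, and $\|\mM\|$ is the $\ell^2$ operator norm of a matrix $\mM$.

\subsection{Graphs with polynomial growth}
Let $\cG=(V,E)$ be a finite, simple, connected graph with geodesic distance $\rho$ and balls $B(i,r)=\{j\in V:\rho(i,j)\le r\}$.

\begin{assumption}\label{graph.assump}
For some $d>0$ and $D_1>0$, we have $\#B(i,r)\le D_1(r+1)^d$ whenever $i\in V$ and $r\ge0$.
\end{assumption}

The exponent $d$ need not be an integer, and $d!$ means $\Gamma(d+1)$. For a matrix $\mM$ whose rows and columns are indexed by subsets of $V$, the \emph{geodesic width} $\omega(\mM)$ is the least $\omega\ge0$ such that the $(j,j')$ entry vanishes whenever $\rho(j,j')>\omega$.

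\subsection{Objective functions}
Fix an integer $m\ge1$.

\begin{assumption}\label{objective.assump}
The function $F$ is continuously differentiable. There are constants $0<c_1<L_1$ and, for all $\vx,\vy\in\bR^V$, a symmetric matrix $\mJ=\mJ(\vx,\vy)$ with
\[
\nabla F(\vx)-\nabla F(\vy)=\mJ(\vx-\vy),\qquad \omega(\mJ)\le2m,\qquad c_1\mI\preceq\mJ\preceq L_1\mI .
\]
\end{assumption}

In particular, $F$ is strongly convex. It is also assumed in \cite{ESS25} that $F=\sum_{i\in V}f_i$, with $f_i$ a function of the variables in $B(i,m)$. This matters for the implementation, but our proof does not need it.

\subsection{Fusion centers}
Let $D_\lambda$, $\lambda\in\Lambda$, be a partition of $V$ indexed by a set $\Lambda\subseteq V$ of fusion centers. Fix a real number $R\ge1$ and sets $\DR\subseteq V$ such that
\begin{equation}\label{overlap}
B(i,R)\subseteq\DR\quad\text{for all } i\in D_\lambda\text{ and }\lambda\in\Lambda .
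\end{equation}

\subsection{Constraints}
Let $\mA=[a(k,j)]_{k\in W,\,j\in V}$ with $W\subseteq V$, and suppose that \eqref{problem} is feasible, so that it has a unique minimizer $\vx^*$. The constraints that involve the region $\DR$ are indexed by
\begin{equation}\label{active}
\WR=\{k\in W:\ a(k,j)\ne0\text{ for some }j\in\DR\}.
\end{equation}

\begin{assumption}\label{constraint.assump}
We have $\omega(\mA)\le2m$. For some $c_2>0$ and all $\lambda\in\Lambda$, the submatrix $\mA_{\lambda,R}=[a(k,j)]_{k\in\WR,\,j\in\DR}$ satisfies
\begin{equation}\label{stability}
\mA_{\lambda,R}\mA_{\lambda,R}^T\succeq c_2^2\,\mI .
\end{equation}
\end{assumption}

Put $\sigma=\|\mA\|/c_2$. If $\mA\ne\vo$, then some $\WR$ is nonempty, so \eqref{stability} gives
\begin{equation}\label{sigma}
\sigma\ge1\quad\text{whenever }\mA\ne\vo .
\end{equation}

\section{Divide-and-conquer algorithm and exponential convergence}\label{dac.section}

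The DAC algorithm starts from any $\vx^{(0)}\in\bR^V$. Given $\vx^{(n)}$, the fusion center $\lambda$ computes
\begin{equation}\label{local}
\begin{gathered}
\vy_\lambda^{(n)}=\arg\min_{\vy\in\bR^V}F(\vy)\quad\text{subject to}\\
y_j=x_j^{(n)}\ \ (j\notin\DR)\quad\text{and}\quad(\mA\vy)_k=b_k\ \ (k\in\WR).
\end{gathered}
\end{equation}
This problem is feasible by \eqref{stability}, and strong convexity gives it a unique solution. The next iterate is
\begin{equation}\label{update}
x_i^{(n+1)}=\big(\vy_\lambda^{(n)}\big)_i\quad\text{for } i\in D_\lambda,\ \lambda\in\Lambda .
\end{equation}

The following is \cite[Theorem 3.1]{ESS25}. We prove it in Section \ref{main.pfsection}.

\begin{theorem}\label{main.thm}
Under Assumptions \ref{graph.assump}, \ref{objective.assump} and \ref{constraint.assump}, put
\[
\kappa=\Big(\frac{c_1+\|\mA\|}{c_1}\Big)^2(L_1+\|\mA\|)\max\Big(\frac1{c_1},\frac{L_1}{c_2^2}\Big),
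\qquad
\alpha=\frac1{4m}\ln\frac{\kappa^2+1}{\kappa^2-1},
\]
and
\begin{equation}\label{delta}
\delta_R=D_1\,d!\,\alpha^{-d}(R+2)^d e^{-\alpha R}.
\end{equation}
If $\delta_R<1$, then for all $1\le p\le\infty$ and $n\ge0$,
\[
\|\vx^{(n)}-\vx^*\|_p\le(\delta_R)^n\,\|\vx^{(0)}-\vx^*\|_p .
\]
\end{theorem}

We make two comments on the constant. First, \cite[(3.8)]{ESS25} prints $(-\alpha)^{-d}$ in place of $\alpha^{-d}$. The two agree for even $d$, and otherwise the printed expression is not a positive number. We therefore read the logarithm in absolute value, as it appears in \cite[(4.1)]{ESS21}. Second, the last entrywise bound in \cite[Section 5.1]{ESS25} carries a factor $\kappa^2(\kappa^2+1)/(\kappa^2-1)$ that is absent from $\delta_R$. Our proof gives \eqref{delta} with no such factor.

Theorem \ref{main.thm} follows from a pointwise estimate that requires neither polynomial growth nor a large overlap. We prove it in Section \ref{pointwise.pfsection}.

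\begin{theorem}\label{pointwise.thm}
Under Assumptions \ref{objective.assump} and \ref{constraint.assump}, let
\[
K\ge\kappa_0:=\frac{L_1}{c_1}(1+5\sigma).
\]
Then for all $i\in V$ and $n\ge0$,
\begin{equation}\label{pointwise}
|x_i^{(n+1)}-x_i^*|\le K\sum_{j:\,\rho(i,j)>R}\Big(1-\frac1K\Big)^{\rho(i,j)/(2m)}|x_j^{(n)}-x_j^*| .
\end{equation}
\end{theorem}

Theorem \ref{main.thm} comes from the choice $K=\kappa$. The choice $K=\kappa_0$ gives a rate that is unchanged when $F$ or the pair $(\mA,\vb)$ is multiplied by a positive constant.

\begin{corollary}\label{rate.cor}
Under Assumptions \ref{graph.assump}, \ref{objective.assump} and \ref{constraint.assump}, we have $\|\vx^{(n)}-\vx^*\|_p\le(\gamma_R)^n\|\vx^{(0)}-\vx^*\|_p$ for all $1\le p\le\infty$ and $n\ge0$, where
\[
\gamma_R=D_1\,d!\,\kappa_0\,(2m\kappa_0)^d(R+1)^d e^{-(R-1)/(2m\kappa_0)} .
\]
\end{corollary}

For fixed $m,d,D_1$ and large $\kappa_0$, an overlap $R$ of order $\kappa_0\ln\kappa_0$ thus ensures convergence. The condition $\delta_R<1$ requires an overlap of order at least $\kappa^2\ln\kappa$, and we shall see that $\kappa\ge\kappa_0$.

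\section{Proofs}\label{proofs.section}

We prove Theorem \ref{pointwise.thm} first, and then deduce Theorem \ref{main.thm} and Corollary \ref{rate.cor}.

\subsection{Proof of Theorem \ref{pointwise.thm}}\label{pointwise.pfsection}
Fix $i\in V$. Since $K>1$, we may set
\[
\theta=1-\frac1K,\qquad \varepsilon=\frac1\theta-1=\frac1{K-1},\qquad \nu(j)=\Big\lceil\frac{\rho(i,j)}{2m}\Big\rceil .
\]
Let $\Phi=\operatorname{diag}(\theta^{\nu(j)})$. We use the same symbol for this weight on vectors indexed by any subset of $V$. The following commutator bound is a form of Bernstein's inequality in degree one; see \cite{GK10} for this view of banded matrices.

\begin{lemma}\label{commutator.lem}
If $\omega(\mM)\le2m$, then for every vector $\vx$,
\[
\|(\Phi\mM-\mM\Phi)\vx\|_2\le\varepsilon\,\|\mM\|\,\|\Phi\vx\|_2 .
\]
\end{lemma}

\begin{proof}
A nonzero $(j,j')$ entry of $\mM$ has $\nu(j)-\nu(j')\in\{-1,0,1\}$. Split $\mM=\mM_-+\mM_0+\mM_+$ accordingly. For complex $\zeta\ne0$, conjugating $\mM$ by $\operatorname{diag}(\zeta^{\nu(j)})$ gives
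\[
\mM(\zeta)=\zeta^{-1}\mM_-+\mM_0+\zeta\mM_+ .
\]
If $|\zeta|=1$, the conjugation is unitary, so $\frac12\|\mM(\zeta)-\mM(-\zeta)\|\le\|\mM\|$. The values $\zeta=1$ and $\zeta=\sqrt{-1}$ give $\|\mM_-\pm\mM_+\|\le\|\mM\|$, and hence $\|\mM_--\theta\mM_+\|\le\|\mM\|$ by convexity. Finally,
\[
\Phi\mM-\mM\Phi=(\mM(\theta)-\mM)\Phi=\varepsilon(\mM_--\theta\mM_+)\Phi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{pointwise.thm}]
Let $\lambda$ be the fusion center with $i\in D_\lambda$. Let $\mP$ be the coordinate projection of $\bR^V$ onto $\DR$, and let $\mC$ consist of the rows of $\mA$ indexed by $\WR$. (If there are none, all terms involving $\mC$ or a multiplier are zero.) Put $\vz=\vy_\lambda^{(n)}-\vx^*$ and $\mJ=\mJ(\vy_\lambda^{(n)},\vx^*)$.

If $\mC\mP\vh=\vo$, then $\mA\mP\vh=\vo$ by \eqref{active}. Thus $\pm\mP\vh$ are feasible directions for both \eqref{problem} and \eqref{local}, and $\mP\vh$ is orthogonal to $\nabla F(\vy_\lambda^{(n)})-\nabla F(\vx^*)=\mJ\vz$. So $\mP\mJ\vz$ lies in $(\ker\mC\mP)^\perp$, which is the range of $\mP\mC^T$. For some vector $\vv$ we therefore have
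\begin{equation}\label{kkt}
\mP(\mJ\vz+\mC^T\vv)=\vo\quad\text{and}\quad\mC\vz=\vo .
\end{equation}

Write $\vu=\mP\Phi\vz$ and $\vg=(\mI-\mP)\Phi\vz$ for the weighted errors inside and outside $\DR$, and put $\vw=\Phi\vv$. It suffices to prove that
\begin{equation}\label{energy}
\|\vu\|_2\le K\|\vg\|_2 .
\end{equation}
Indeed, $u_i=x_i^{(n+1)}-x_i^*$. Each $j\notin\DR$ has $\rho(i,j)>R$ by \eqref{overlap}, and $g_j=\theta^{\nu(j)}(x_j^{(n)}-x_j^*)$. So \eqref{pointwise} follows from $|u_i|\le\|\vu\|_2\le K\|\vg\|_1$.

Suppose that \eqref{energy} fails. With $\mJ$ held fixed, \eqref{kkt} is linear in $(\vz,\vv)$, so we may rescale to have $\|\vu\|_2=1$ and $\|\vg\|_2<1/K$. Put $t=\|\mA\|\,\|\vw\|_2$. If $\omega(\mM)\le2m$, then Lemma \ref{commutator.lem} and the identity $\mM\vu-\Phi\mM\vz=(\mM\Phi-\Phi\mM)\vz-\mM\vg$ give
\begin{equation}\label{perturb}
\|\mM\vu-\Phi\mM\vz\|_2\le\eta\|\mM\|,\quad\text{where }\ \eta:=\varepsilon+(1+\varepsilon)\|\vg\|_2<2\varepsilon .
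\end{equation}
We apply this to $\mC$ and to $\mJ_0=\mJ-\frac12(L_1+c_1)\mI$, whose norm is at most $\frac12(L_1-c_1)$. By \eqref{kkt}, $\mP\Phi=\Phi\mP$ and $\mP(\vu-\Phi\vz)=\vo$,
\[
\vr:=\mP(\mJ\vu+\mC^T\vw)=\mP(\mJ_0\vu-\Phi\mJ_0\vz)+\mP(\mC^T\Phi-\Phi\mC^T)\vv .
\]
Hence \eqref{perturb}, Lemma \ref{commutator.lem} and $\mC\vz=\vo$ yield
\begin{equation}\label{residual}
\|\vr\|_2<\varepsilon(L_1-c_1+t)\quad\text{and}\quad\|\mC\vu\|_2\le2\varepsilon\|\mA\| .
\end{equation}

Strong convexity now forces $t$ to be large. We have
\[
c_1\le\langle\mJ\vu,\vu\rangle=\langle\vr,\vu\rangle-\langle\vw,\mC\vu\rangle<\frac{L_1-c_1+3t}{K-1},
\]
and therefore
\begin{equation}\label{large}
3t>Kc_1-L_1\ge5\sigma L_1 .
\end{equation}
In particular $t>0$, so $\mA\ne\vo$ and $\sigma\ge1$ by \eqref{sigma}.

Local stability forces $t$ to be small. By \eqref{stability}, $c_2\|\vw\|_2\le\|\mP\mC^T\vw\|_2$. Since $K-1\ge5\sigma$, we also have $\varepsilon\sigma\le1/5$. So \eqref{residual} gives
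\[
t\le\sigma\|\mP\mC^T\vw\|_2=\sigma\|\vr-\mP\mJ\vu\|_2\le\frac{L_1+t}{5}+\sigma L_1\le\frac t5+\frac65\sigma L_1 .
\]
Thus $3t\le\frac92\sigma L_1$. This contradicts \eqref{large} and proves \eqref{energy}.
\end{proof}

\subsection{Proof of Theorem \ref{main.thm}}\label{main.pfsection}
It remains to sum \eqref{pointwise} over the graph and to compare constants.

\begin{lemma}\label{sum.lem}
Let $\beta>0$, and let $\vx,\vy\in\bR^V$ satisfy
\[
|y_i|\le\sum_{j:\,\rho(i,j)>R}e^{-\beta(\rho(i,j)+1)}|x_j|\quad\text{for all } i\in V.
\]
Then $\|\vy\|_p\le D_1\,d!\,\beta^{-d}(R+1)^de^{-\beta R}\,\|\vx\|_p$ for $1\le p\le\infty$.
\end{lemma}

\begin{proof}
The kernel is symmetric and nonnegative, so by the Schur test its norm on $\ell^p$ is at most its largest row sum. The $i$-th row sum is
\begin{align*}
\sum_{j:\,\rho(i,j)>R}\int_{\rho(i,j)+1}^\infty\beta e^{-\beta s}\,ds
&\le\int_{R+1}^\infty\beta e^{-\beta s}\,\#B(i,s-1)\,ds\\
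&\le D_1e^{-\beta R}\int_1^\infty\beta e^{-\beta s}(R+s)^d\,ds .
\end{align*}
Now use $R+s\le(R+1)s$ for $s\ge1$, and $\int_0^\infty\beta e^{-\beta s}s^d\,ds=d!\,\beta^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main.thm}]
We first check that $\kappa\ge\kappa_0$. If $\mA=\vo$, then $\kappa\ge L_1/c_1=\kappa_0$. Otherwise $\sigma\ge1$, and the arithmetic--geometric mean inequality gives
\[
\kappa\ge\frac{(c_1+\|\mA\|)^3L_1}{c_1^2c_2^2}\ge\frac{27}{4}\,\frac{L_1}{c_1}\,\sigma^2\ge\kappa_0 .
\]
So \eqref{pointwise} holds with $K=\kappa$. Its kernel is $\kappa e^{-\beta\rho(i,j)}$, where $\beta=\frac1{2m}\ln\frac{\kappa}{\kappa-1}$. Comparing Taylor series term by term, with $k+1\le2k$, we obtain
\begin{equation}\label{rates}
\beta=\frac1{2m}\sum_{k\text{ odd}}\Big(\frac{\kappa^{-k}}{k}+\frac{\kappa^{-k-1}}{k+1}\Big)
\ge\frac{\kappa+\frac12}{2m}\sum_{k\text{ odd}}\frac{\kappa^{-2k}}{k}
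=\Big(\kappa+\frac12\Big)\alpha .
\end{equation}

This faster decay absorbs the prefactor $\kappa$. Let $\rho=\rho(i,j)>R$. Then $\rho\ge2$, and so $3\le\#B(i,2)\le D_1(R+2)^d$. We claim that $\alpha\rho\ge1$. Otherwise $\alpha<1/2$ and $\alpha R<1$, so that
\[
\delta_R\ge\frac3e\,2^d\,d!>1,
\]
contrary to the hypothesis. (Here $2^dd!\ge1$ for all $d\ge0$, because its logarithm is convex in $d$, vanishes at $0$, and has slope $\ln2+\Gamma'(1)>0$ there.) From \eqref{rates}, $\rho\ge2$ and $\alpha\rho\ge1$, we get
\[
\beta\rho\ge\alpha\rho+\tfrac12\alpha\rho+(\kappa-1)\alpha\rho\ge\alpha(\rho+1)+\ln\kappa ,
\]
that is, $\kappa e^{-\beta\rho}\le e^{-\alpha(\rho+1)}$. By \eqref{pointwise} and Lemma \ref{sum.lem}, applied with exponent $\alpha$,
\[
\|\vx^{(n+1)}-\vx^*\|_p\le\delta_R\,\|\vx^{(n)}-\vx^*\|_p,\qquad n\ge0 .
\]
Induction on $n$ completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{rate.cor}}
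Take $K=\kappa_0$ and $\beta=1/(2m\kappa_0)$. Since $1-1/K\le e^{-1/K}$, the kernel in \eqref{pointwise} is at most $\kappa_0e^{\beta}\,e^{-\beta(\rho(i,j)+1)}$. By Lemma \ref{sum.lem}, each iteration multiplies the $\ell^p$ error by at most $\gamma_R$. \qed

\end{document}
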